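\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{B_2^n}
\newcommand{\s}{\mathbb{S}^{n-1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\numberwithin{equation}{section}

\title[Entropy inequalities for products of random matrices]
{On sharp entropy inequalities\\ for products of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The moment-entropy inequalities of affine information theory concern a single
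product of a random matrix and a random vector. We study long products of
independent matrices, and ask how slowly they can grow when the factors have a
density, satisfy the usual moment condition, and carry a prescribed amount of
randomness. On the space of $n\times n$ matrices we prove a sharp rearrangement
inequality for the top Lyapunov exponent and for the growth rate of every positive
moment. On $SL_2(\R)$ we obtain a sharp form of Furstenberg's positivity theorem:
the entropy $h$, relative to a suitably normalized Haar measure, and the Lyapunov
exponent $\gamma$ satisfy $2\gamma e^{2\gamma}\geq e^{h-1}$. On the group of
$n\times n$ matrices of determinant $\pm1$ we find the least exponent at given
entropy exactly above an entropy threshold, and up to a factor depending on $n$
below it. All equality cases of these three sharp inequalities are determined.
\end{abstract}

\maketitle

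\section{Introduction}

Let $X$ be a random element of $\R^N$ with density $f$. Its Shannon entropy and
its R\'enyi entropy power of order $\lambda>0$ are
\[
h(X)=-\int f\log f,\qquad
N_\lambda(X)=\Big(\int f^\lambda\Big)^{\frac{1}{N(1-\lambda)}},\qquad
N_1(X)=e^{h(X)/N}.
\]
For a random variable $q\geq0$ we put $\M_p[q]=(\E q^p)^{1/p}$ if $p>0$, and
$\M_0[q]=\exp\E\log q$. The \emph{generalized Gaussian} attached to a gauge $F$
and to $p,\lambda>0$ has density proportional to
$(1+(1-\lambda)F^p/p)_+^{1/(\lambda-1)}$, read as $e^{-F^p/p}$ when $\lambda=1$.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$\sigma$ for the uniform probability measure on $\s$.

The following theorem is due to Lutwak, Yang and Zhang \cite{LYZ} for $m=1$.
Langharst \cite{La} proved it for all $m$, using the higher-order affine
isoperimetric inequalities of \cite{HLPRY}.

\begin{known}\label{k:La}
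Let $p\geq1$ and $\lambda>\frac{nm}{nm+p}$, and let $\phi$ be a norm on $\R^m$.
Among independent random $X\in M_{m,n}(\R)$ and $Y\in\R^n$ with densities and
finite $p$th moments, the ratio $\M_p[\phi(XY)]/(N_\lambda(X)N_\lambda(Y))$ is
minimized by the generalized Gaussians attached to
$(\int\phi(Au)^pd\sigma(u))^{1/p}$ and to $|y|$.
\end{known}

Square matrices can be multiplied repeatedly, and Theorem~\ref{k:La} describes
one step of this process. We consider the whole process. Throughout, $n\geq2$ and
$M_n=M_{n,n}(\R)$. If $X_1,X_2,\dots$ are independent copies of a random matrix
$X\in M_n$, set
\[
\varrho_p(X)=\lim_{k\to\infty}\M_p\big[\|X_1\cdots X_k\|\big]^{1/k}\quad(p\geq0),
\qquad \gamma(X)=\log\varrho_0(X).
\]
The limit exists by subadditivity when $\E\|X\|^p<\infty$, or
$\E\log^+\|X\|<\infty$ if $p=0$. The number $\gamma(X)$ is the top Lyapunov
exponent, and it is the almost sure growth rate of the product \cite{FK}. These
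quantities are affine invariants: like the entropy, they are unchanged when $X$
is replaced by $TXT^{-1}$ with a fixed $T\in GL_n(\R)$. A random matrix with the
law of some $TXT^{-1}$ will be called \emph{conjugate} to $X$.

The exponent can rarely be computed. The basic lower bound is qualitative, and is
due to Furstenberg \cite{Fu}; we quote a special case. Let
$G_n=\{g\in M_n:|\det g|=1\}$.

\begin{known}\label{k:Fu}
If $X\in G_n$ has a density with respect to Haar measure and
$\E\log\|X\|<\infty$, then $\gamma(X)>0$.
\end{known}

Gorodetski and Kleptsyn \cite{GK} proved a non-stationary version of
Furstenberg's theorem. Effective lower bounds for gaps between exponents under
non-degenerate noise were obtained by Bednarski, DeWitt and Quas \cite{BDQ}; see
also Drogin \cite{Dr} for large matrices. Our question is the extremal one:
\emph{for a given amount of randomness, which law has the slowest growth?} We are
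not aware of an earlier sharp result of this kind.

We begin with Lebesgue measure on $M_n$. For $p\geq0$ and $\Theta$ distributed
according to $\sigma$, let
\[
\|A\|_{(p)}=\M_p\big[|A\Theta|\big],\qquad
\mathcal B_p=\{A\in M_n:\|A\|_{(p)}\leq1\}.
\]
For $p\geq1$, the body $\mathcal B_p$ is a dilate of the polar projection body
$\Pi^\circ_{Q,p}\B$ of \cite{HLPRY,La} with $Q=\B$. For $p<1$ we only use that it
is star-shaped. If $X$ has density $f$, let $X^\star$ have the density $f^\star$
that is equimeasurable with $f$ and is a nonincreasing function of
$\|\cdot\|_{(p)}$. We call $X$ \emph{$p$-admissible} if it has a density on $M_n$
and
\[
\E\|X\|^p<\infty\quad(p>0),\qquad
\E\big(\log^+\|X\|+\log^+\|X^{-1}\|\big)<\infty\quad(p=0).
\]

\begin{theorem}\label{t:Mn}
Let $0\leq p<\infty$ and let $X\in M_n$ be $p$-admissible. Then
\[
\varrho_p(X)\geq\varrho_p(X^\star)=\M_p\big[\|X^\star\|_{(p)}\big],
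\]
with equality if and only if $X$ is conjugate to $X^\star$.
\end{theorem}

No symmetry of $X$ is assumed. For uniform distributions and $p=0$, the theorem
solves an isoperimetric problem for the Lyapunov exponent.

\begin{corollary}\label{c:iso}
If $X$ is uniform on a bounded Borel set $S\subset M_n$ of positive volume, then
\[
\gamma(X)\geq\frac1{n^2}\log\frac{\vol(S)}{e\vol(\mathcal B_0)}.
\]
Equality holds if and only if $S=tT\mathcal B_0T^{-1}$ up to a null set, for some
$t>0$ and $T\in GL_n(\R)$. For $n=2$, the body $\mathcal B_0$ is the trace-norm
ball of radius $2$, and its volume is $4\pi^2$.
\end{corollary}

We turn to the setting of Theorem~\ref{k:Fu}, where densities and entropies are
taken with respect to Haar measure. On $SL_2(\R)$ we normalize it so that
\begin{equation}\label{eq:haar}
\{g:\|g\|\leq t\}\quad\text{has measure}\quad\tfrac14(t-t^{-1})^2,\qquad t\geq1.
\end{equation}
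Here the answer is complete and explicit.

\begin{theorem}\label{t:SL2}
Let $X\in SL_2(\R)$ have a density, with $\E\log\|X\|<\infty$ and
$h(X)>-\infty$. Then
\begin{equation}\label{eq:main}
2\gamma(X)\,e^{2\gamma(X)}\geq e^{h(X)-1}.
\end{equation}
Equality holds if and only if, for some $b>1$, $X$ is conjugate to the random
matrix with density
\begin{equation}\label{eq:extremal}
(b-1)\Big(\frac{2+\tr(g^tg)}{4}\Big)^{-b}.
\end{equation}
In that case $\gamma(X)=\frac1{2(b-1)}$, so equality is attained at every value
of the entropy.
\end{theorem}

For $\beta>n^2-n$, let $Z_\beta\in G_n$ have density proportional to
$\|g\|_{(0)}^{-\beta}$. We will see that $h(Z_\beta)$ decreases continuously from
$+\infty$ to $-\infty$ as $\beta$ increases.

\begin{theorem}\label{t:Gn}
Let $X\in G_n$ have a density, with $\E\log\|X\|<\infty$ and $h(X)>-\infty$.
Define $\beta>n^2-n$ by $h(Z_\beta)=h(X)$.
\begin{enumerate}
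\item[(i)] If $h(X)\geq h(Z_{n^2})$, then $\gamma(X)\geq\gamma(Z_\beta)$, with
equality if and only if $X$ is conjugate to $Z_\beta$.
\item[(ii)] If $h(X)<h(Z_{n^2})$, then $\gamma(X)\geq c_n\gamma(Z_\beta)$, where
$c_n>0$ depends only on $n$.
\end{enumerate}
\end{theorem}

We expect that (ii) holds with $c_n=1$, as its analogue on $SL_2(\R)$ does by
Theorem~\ref{t:SL2}, but we do not prove this.

Theorems~\ref{t:Mn} and~\ref{t:Gn} rest on a star body that reduces the growth
rate to a single step, and on an affine isoperimetric inequality,
Proposition~\ref{p:key}. Its unweighted case for convex gauges and $p\geq1$ is
close to the results of \cite{HLPRY,La}, and its analogue for operator norms
($p=\infty$), with determinant weights, is due to Haddad
\cite[Theorem 4.5]{Ha}. The Lyapunov exponent requires the non-convex endpoint
$p=0$. There we follow the idea of Adamczak, Paouris, Pivovarov and Simanjuntak
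\cite{APPS} of symmetrizing a mixture of Euclidean gauges.

Symmetrization stops at $\beta=n^2$, and Theorem~\ref{t:SL2} needs a different
argument. We write $2\gamma$ as a mean square displacement for an isometric
action on the Dirichlet space. This action and its exponential go back to
\cite{VGG,FH}, and harmonic cocycles are a standard tool for random walks, see
\cite{EO}. The main step is Proposition~\ref{p:gauss}, a sharp bound for Gaussian
integrals over all orbits of the action.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:proofs}
contains the proofs. In Section~\ref{sec:further} we treat R\'enyi entropies and
factors that are not identically distributed.

\section{Preliminaries}\label{sec:prelim}

By a \emph{star body} we mean a set $K=\{x\in\R^n:\|x\|_K\leq1\}$, where
$\|\cdot\|_K$ is continuous, even, $1$-homogeneous and positive away from the
origin. It is \emph{normalized} if $\vol(K)=\vol(\B)$, that is, if
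$\int\|u\|_K^{-n}d\sigma=1$. Let $Y_K$ be uniform on $K$. The number
$\kappa_p=\M_p[\|Y_K\|_K]$ does not depend on $K$. For normalized $K$ and $L$,
define
\[
F_{K,L}(A)=\kappa_p^{-1}\,\M_p\big[\|AY_K\|_L\big],\qquad A\in M_n.
\]
Thus $F_{\B,\B}=\|\cdot\|_{(p)}$. More generally,
\begin{equation}\label{eq:ellipsoid}
F_{K,K}(A)=\|T^{-1}AT\|_{(p)}\qquad\text{if }K=T\B.
\end{equation}
For each $A$ there is a unit vector $v$ with $|Ax|\geq\|A\|\,|x\cdot v|$ for all
$x$, and the marginals of $Y_K$ have uniformly bounded densities. Hence
\begin{equation}\label{eq:compare}
c\|A\|\leq F_{K,L}(A)\leq C\|A\|,
\end{equation}
with positive constants that depend on $K$ and $L$ but not on $p$. In particular,
$\|\cdot\|_{(p)}$ may replace $\|\cdot\|$ in the definition of $\varrho_p$.

If the law of $X$ is invariant under right multiplication by $O(n)$, then
$\M_p[|Xx|]=\M_p[\|X\|_{(p)}]\,|x|$ for all $x$. Iterating, as in \cite{CN}, gives
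\begin{equation}\label{eq:isotropic}
\varrho_p(X)=\M_p\big[\|X\|_{(p)}\big].
\end{equation}

For a $1$-homogeneous function $F$ on $M_n$ and $\beta>0$, put
\[
I_\beta(F)=\int_{G_n}F(g)^{-\beta}dg.
\]
In the coordinates $A=tg$, with $t>0$ and $g\in G_n$, Lebesgue measure is
$a_nt^{n^2-1}dt\,dg$ for a constant $a_n$. Therefore, for $p>0$ and
$\beta=n^2-ns$,
\begin{equation}\label{eq:polar}
\begin{gathered}
\vol\{F\leq1\}=\frac{a_n}{n^2}I_{n^2}(F),\\
\int_{M_n}e^{-F(A)^p}|\det A|^{-s}dA
=\frac{a_n}{p}\,\Gamma\Big(\frac\beta p\Big)I_\beta(F).
\end{gathered}
\end{equation}
The absolute determinant of a standard Gaussian matrix is a product of
independent $\chi$ variables with $1,\dots,n$ degrees of freedom, so its moment
of order $-s$ is finite exactly when $s<1$. Consequently, if $F$ is comparable to
a norm, then $I_\beta(F)<\infty$ if and only if $\beta>n^2-n$.

We will use Gibbs' inequality: if $w>0$ is integrable and
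$\E|\log w(X)|<\infty$, then
\begin{equation}\label{eq:gibbs}
h(X)\leq-\E\log w(X)+\log\int w,
\end{equation}
with equality if and only if the density of $X$ is proportional to $w$. Taking
$w=\|g\|^{-n^2}$ shows that $h(X)<\infty$ in Theorems~\ref{t:SL2}
and~\ref{t:Gn}.

Write $\ell(g)=\log\|g\|_{(0)}$ and $d=\dim G_n-\dim O(n)=\frac12(n-1)(n+2)$. On
$G_n$ we have $\int|gu|^{-n}d\sigma=1$. By Jensen's inequality, $\ell\geq0$
there, with equality only on $O(n)$. By \eqref{eq:isotropic},
\begin{equation}\label{eq:model}
\gamma(Z_\beta)=\E\ell(Z_\beta),\qquad
h(Z_\beta)=\beta\gamma(Z_\beta)+\log I_\beta(\|\cdot\|_{(0)}).
\end{equation}
The derivatives of these functions of $\beta$ are
$-\operatorname{Var}\ell(Z_\beta)$ and $-\beta\operatorname{Var}\ell(Z_\beta)$,
so both decrease strictly. As $\beta\downarrow n^2-n$, the integral in
\eqref{eq:model} tends to infinity, and so does $h(Z_\beta)$. For symmetric
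traceless $S$, Taylor expansion gives
$\ell(e^S)=\frac{\tr S^2}{n+2}+O(\|S\|^3)$. Laplace's method then yields
\begin{equation}\label{eq:laplace}
\gamma(Z_\beta)\sim\frac d{2\beta},\qquad
h(Z_\beta)=-\frac d2\log\beta+O(1)\qquad(\beta\to\infty).
\end{equation}

When $n=2$, a matrix acts on $\C$ by $z\mapsto\xi z+\eta\bar z$. Its singular
values $s_1,s_2$ are $\big||\xi|\pm|\eta|\big|$, and $dA=4\,d\xi\,d\eta$.
Jensen's formula gives
\begin{equation}\label{eq:n2}
\|A\|_{(0)}=\max\{|\xi|,|\eta|\}=\tfrac12(s_1+s_2),\qquad
\vol(\mathcal B_0)=4\pi^2.
\end{equation}
On $SL_2(\R)$ this reads $e^{2\ell(g)}=\frac14(2+\tr g^tg)$. By \eqref{eq:haar},
the set $\{2\ell\leq x\}$ has measure $e^x-1$. Hence
\begin{equation}\label{eq:degree}
\int_{SL_2(\R)}e^{-2b\ell(g)}dg=\frac1{b-1},\qquad b>1.
\end{equation}

We now state the outside results that we need. A function $\Psi\geq0$ on
$M_{n,N}(\R)$ is \emph{Steiner concave} if $y\mapsto\Psi(A+vy^t)$ is even and
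quasi-concave on $\R^N$ whenever $v\in\s$ and $v^tA=0$. The next theorem is
Christ's form \cite{Ch} of the Rogers--Brascamp--Lieb--Luttinger inequality; see
also \cite[Section 3]{PP}. Here $f^*$ is the usual symmetric decreasing
rearrangement on $\R^n$.

\begin{known}\label{k:BLL}
Let $\Psi$ be Borel and Steiner concave, let $f_1,\dots,f_r\geq0$ be integrable
on $\R^n$, and let $x_1,\dots,x_r\in\R^N\setminus\{0\}$. Then
\[
\int_{M_{n,N}(\R)}\Psi(A)\prod_if_i(Ax_i)\,dA\leq
\int_{M_{n,N}(\R)}\Psi(A)\prod_if_i^*(Ax_i)\,dA.
\]
\end{known}

Every $n\times n$ minor of $A+vy^t$ is a linear form in $y$ when $v^tA=0$. By the
Cauchy--Binet formula, a nonnegative nonincreasing function of $\det(ADA^t)$ is
therefore Steiner concave for every positive diagonal matrix $D$. By truncation,
Theorem~\ref{k:BLL} applies to $\Psi=|\det A|^{-s}$ with $s\geq0$ and $N=n$.

The following is \cite[Theorem 1.2]{La} for $m=n$ and $Q=\B$. We use it only when
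$p\geq2$.

\begin{known}\label{k:sphere}
For $p\geq1$ there is $C_{n,p}>0$ such that, for all positive continuous
functions $f_1$ on $\mathbb S^{n^2-1}\subset M_n$ and $f_2$ on $\s$,
\[
\iint|Uv|^pf_1(U)f_2(v)\,dU\,d\sigma(v)\geq
C_{n,p}\|f_1\|_{L^{\frac{n^2}{n^2+p}}(dU)}\|f_2\|_{L^{\frac n{n+p}}(\sigma)}.
\]
Equality holds for $f_1=\|\cdot\|_{(p)}^{-n^2-p}$ and $f_2=1$, and it can hold
only if $f_2(v)=|Tv|^{-n-p}$ for some $T\in GL_n(\R)$.
\end{known}

Satomi \cite[Theorem 1.2 and Corollary 1.3]{Sa} showed that Young's inequality
holds on $G_n$ with Beckner's constant for $\R^d$. In trilinear form, this is the
following statement.

\begin{known}\label{k:young}
Let $f_1,f_2,f_3$ be probability densities on $G_n$, and let $c_i\in(0,1)$
satisfy $c_1+c_2+c_3=2$. Then
\[
\iint f_1(g)^{c_1}f_2(g')^{c_2}f_3(gg')^{c_3}dg\,dg'\leq
\prod_{i=1}^3\Big(\frac{(1-c_i)^{1-c_i}}{c_i^{c_i}}\Big)^{d/2}.
\]
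\end{known}

Next, identify $SL_2(\R)$ with $SU(1,1)$ through the coordinates above:
\[
g=\begin{pmatrix}\xi&\eta\\ \bar\eta&\bar\xi\end{pmatrix},\qquad
|\xi|^2-|\eta|^2=1,\qquad \ell(g)=\log|\xi|.
\]
Let $\widetilde G$ be the universal cover, and let $(r_t)_{t\in\R}$ be the lift
of $\operatorname{diag}(e^{it},e^{-it})$. In a unitary representation $\pi$ of
$\widetilde G$, a vector $x$ has \emph{weight} $c$ if $\pi(r_t^{-1})x=e^{ict}x$.
We need the classical description of the lowest weight representations
\cite{Pu,Sal}.

\begin{known}\label{k:schur}
For each $c>1$ there is, up to equivalence, exactly one irreducible unitary
representation $\pi_c$ of $\widetilde G$ with lowest weight $c$. If a unitary
representation is the orthogonal sum of finite-dimensional weight spaces with
weights $b,b+2,\dots$, where $b>1$, then it is an orthogonal sum of copies of
$\pi_b,\pi_{b+2},\dots$. For $c,c'>1$ with $c-c'\in2\mathbb Z$,
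\[
\int_{SL_2(\R)}\langle\pi_c(g)x,y\rangle
\overline{\langle\pi_{c'}(g)x',y'\rangle}\,dg=
\begin{cases}
\frac{1}{c-1}\langle x,x'\rangle\overline{\langle y,y'\rangle},&c=c',\\
0,&c\neq c'.
\end{cases}
\]
\end{known}

The integrand descends to $SL_2(\R)$ because the two central characters agree.
The constant matches our normalization by \eqref{eq:degree}, since the
coefficient of a unit lowest weight vector has modulus $|\xi|^{-c}$.

We end with a known identity for random means. For $p=0$ it is the formula of
Cifarelli and Regazzini \cite{CR}. We include the short proof, and refer to
\cite{Ki} for the facts about Poisson processes.

\begin{lemma}\label{l:weights}
Let $0\leq p<2$ and $\beta>0$. There is a random summable sequence
$w=(w_i)_{i\geq1}$ of positive numbers such that
\[
\E\Big(\sum_iw_iq_i^2\Big)^{-\beta/2}=\M_p[q]^{-\beta}
\]
whenever $q\geq0$ is bounded and the $q_i$ are independent copies of $q$,
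independent of $w$.
\end{lemma}

\begin{proof}
If $p>0$, let $J_1>J_2>\cdots$ be the jumps on $[0,1]$ of the $(p/2)$-stable
subordinator. Campbell's formula gives
$\E\exp(-t\sum J_iq_i^2)=\exp(-t^{p/2}\E q^p)$. Integrate against
$t^{\beta/2-1}dt$, and take for $w_i$ a suitable constant multiple of $J_i$.

If $p=0$, let $J_1>J_2>\cdots$ be the points of a Poisson process with intensity
$\frac\beta2e^{-t}dt/t$. Their sum $J$ has the gamma law with parameter
$\beta/2$, and it is independent of the sequence $w_i=J_i/J$. By Campbell's
formula,
\[
\E\Big(1+\frac1\varepsilon\sum w_iq_i^2\Big)^{-\beta/2}
=\E e^{-\sum J_iq_i^2/\varepsilon}
=\exp\Big(-\frac\beta2\E\log\Big(1+\frac{q^2}\varepsilon\Big)\Big).
\]
Multiply by $\varepsilon^{-\beta/2}$ and let $\varepsilon\downarrow0$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

We first reduce the growth rate to one step of the product. The fixed point
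arguments are of a kind familiar in the theory of random matrix products.

\begin{lemma}\label{l:eigen}
Suppose that $X\in M_n$ is $p$-admissible, or that $p=0$ and $X\in G_n$ has a
density and $\E\log\|X\|<\infty$. Then $0<\varrho_p(X)<\infty$, and there is a
normalized star body $K$ with
\[
\M_p\big[\|Xx\|_K\big]=\varrho_p(X)\|x\|_K\qquad(x\in\R^n).
\]
In particular, $\varrho_p(X)=\M_p[F_{K,K}(X)]$.
\end{lemma}

\begin{proof}
Let $p>0$. To a probability measure $\tau$ on $\s$ associate the measure $\tau'$
given by
\[
\int\psi\,d\tau'=\int\E\big[|X^ty|^p\,\psi(X^ty/|X^ty|)\big]d\tau(y).
\]
The map $\tau\mapsto\tau'/\tau'(\s)$ is weakly continuous. By the
Schauder--Tychonoff theorem, $\tau'=m\tau$ for some $\tau$ and $m>0$. This $\tau$
is absolutely continuous, because each $X^ty$ has a density. So
$\phi(x)=(\int|x\cdot y|^pd\tau(y))^{1/p}$ is the gauge of a star body, and
$\E\phi(Xx)^p=m\phi(x)^p$. Iterate this identity and integrate over $x\in\s$.
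Since $\phi$ is comparable to $|\cdot|$, we get $m=\varrho_p(X)^p$.

Let $p=0$. On the even continuous functions on $\s$, consider the operator
$P\psi(u)=\E\psi(Xu/|Xu|)$. If $f$ is the density of $X$ and $R\in SO(n)$, then
\[
|P\psi(Ru)-P\psi(u)|\leq\|\psi\|_\infty\|f(\cdot\,R^{-1})-f\|_{L^1}.
\]
Thus $P$ is compact, by the Arzel\`a--Ascoli theorem. It is also a contraction,
so the space is the direct sum of the kernel and the range of $I-P$. The function
$a(u)=\E\log|Xu|$ is continuous by dominated convergence; on $G_n$ we use
$\|X^{-1}\|\leq\|X\|^{n-1}$. Write $a=a_0+\psi-P\psi$ with $Pa_0=a_0$. Then,
uniformly in $u$,
\[
\E\log|X_1\cdots X_ku|=\sum_{j=0}^{k-1}P^ja(u)=ka_0(u)+O(1).
\]
It follows that $a_0\leq\gamma(X)$. Integrating over $u$ gives
$\int a_0\,d\sigma=\gamma(X)$. Hence $a_0\equiv\gamma(X)$, and
$\phi(x)=|x|e^{\psi(x/|x|)}$ satisfies $\E\log\phi(Xx)=\gamma(X)+\log\phi(x)$.

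In both cases, let $\|\cdot\|_K$ be the appropriate multiple of $\phi$. For the
last assertion, substitute $x=Y_K$, independent of $X$, and use Fubini's theorem.
\end{proof}

The geometric input is the following inequality.

\begin{proposition}\label{p:key}
Let $K$ and $L$ be normalized star bodies. Suppose that $0\leq p<2$ and
$n^2-n<\beta\leq n^2$, or that $p\geq2$ and $\beta=n^2$. Then
\[
I_\beta(F_{K,L})\leq I_\beta(F_{K,\B})\leq I_\beta(\|\cdot\|_{(p)}),
\]
and the second inequality is strict unless $K$ is an ellipsoid.
\end{proposition}

\begin{proof}
Write $\beta=n^2-ns$, so that $0\leq s<1$.

\emph{The first inequality.} Let $p>0$. Approximate the integrals that define
$F_{K,L}^p$ and $F_{K,\B}^p$ by Riemann sums $\sum_ic_i\|Ax_i\|_L^p$ and
$\sum_ic_i|Ax_i|^p$, with the same $c_i>0$ and $x_i\neq0$. Since $L$ is
normalized, the symmetric decreasing rearrangement of $\exp(-c_i\|\cdot\|_L^p)$
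is $\exp(-c_i|\cdot|^p)$. Theorem~\ref{k:BLL} gives
\[
\int_{M_n}e^{-\sum c_i\|Ax_i\|_L^p}|\det A|^{-s}dA\leq
\int_{M_n}e^{-\sum c_i|Ax_i|^p}|\det A|^{-s}dA.
\]
The sums converge uniformly on $\{\|A\|=1\}$. The inequality now follows from
\eqref{eq:polar}, \eqref{eq:compare} and dominated convergence. The case $p=0$
follows by letting $p\downarrow0$, again using \eqref{eq:compare}.

\emph{The second inequality for $p<2$.} Let $Y_1,Y_2,\dots$ be independent copies
of $Y_K$, independent of the sequence $w$ of Lemma~\ref{l:weights}. The matrix
$\Sigma_K=\sum_iw_iY_iY_i^t$ is almost surely positive definite. The lemma, with
$q=|gY_K|$, gives
\[
F_{K,\B}(g)^{-\beta}=\kappa_p^\beta\,\E\|g\Sigma_K^{1/2}\|_{\HS}^{-\beta},
\]
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. By the invariance of Haar
measure,
\begin{equation}\label{eq:det}
I_\beta(F_{K,\B})=\kappa_p^\beta\,I_\beta(\|\cdot\|_{\HS})\,
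\E(\det\Sigma_K)^{-\beta/(2n)}.
\end{equation}
Fix $w$, and let $\psi\geq0$ be bounded, continuous and nonincreasing. Apply
Theorem~\ref{k:BLL} with $f_i=\chi_K$, with $x_1,\dots,x_N$ the standard basis,
and with $\Psi(A)=\psi(\det ADA^t)$, where
$D=\operatorname{diag}(w_1,\dots,w_N)$. Letting $N\to\infty$, we obtain
\[
\E[\psi(\det\Sigma_K)\mid w]\leq\E[\psi(\det\Sigma_{\B})\mid w].
\]
So, given $w$, the variable $\det\Sigma_K$ stochastically dominates
$\det\Sigma_{\B}$. With \eqref{eq:det}, this proves the inequality.

Suppose that equality holds. The expectation in \eqref{eq:det} is finite, and
$t^{-\beta/(2n)}$ is strictly decreasing. Hence the two conditional laws coincide
for almost every $w$, and so do their means. By the Cauchy--Binet formula,
\[
\E[\det\Sigma_K\mid w]=n!\det(\E Y_KY_K^t)\sum_{i_1<\dots<i_n}w_{i_1}\cdots w_{i_n},
\]
and the sum is finite and positive. Therefore
$\det\E Y_KY_K^t=\det\E Y_{\B}Y_{\B}^t$. Choose $T\in SL_n(\R)$ such that
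$\E Y_{TK}Y_{TK}^t$ is a multiple of the identity. Then
$\int_{TK}|x|^2dx=\int_{\B}|x|^2dx$. As $TK$ and $\B$ have the same volume, this
forces $TK=\B$.

\emph{The second inequality for $p\geq2$.} Put $F=F_{K,\B}$. In polar
coordinates, $F(U)^p=\int|Uv|^p\|v\|_K^{-n-p}d\sigma(v)$. Apply
Theorem~\ref{k:sphere} to $f_1=F^{-n^2-p}$ and $f_2=\|\cdot\|_K^{-n-p}$. With
$J=\int F^{-n^2}dU=a_nI_{n^2}(F)$, it reads $J\geq C_{n,p}J^{1+p/n^2}$. This is an
upper bound for $J$. It is attained when $K=\B$, and only when $K$ is an
ellipsoid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Mn}]
Let $f$ be the density of $X$, and put $\Phi(v)=\sup\{\int_Ef:\vol(E)=v\}$. This
function is concave and increases continuously from $0$ to $1$, so it is strictly
increasing near $0$. For normalized $K,L$ and all $t>0$,
Proposition~\ref{p:key} and \eqref{eq:polar} give
\begin{equation}\label{eq:dom}
\begin{split}
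\Prob(F_{K,L}(X)\leq t)&\leq\Phi\big(t^{n^2}\vol\{F_{K,L}\leq1\}\big)\\
&\leq\Phi\big(t^{n^2}\vol(\mathcal B_p)\big)=\Prob(\|X^\star\|_{(p)}\leq t).
\end{split}
\end{equation}
The case $K=L=\B$ shows that $\varrho_p(X^\star)$ is defined, and its value is
given by \eqref{eq:isotropic}. Now let $K=L$ be the body of
Lemma~\ref{l:eigen}. Then
\[
\varrho_p(X)=\M_p[F_{K,K}(X)]\geq\M_p\big[\|X^\star\|_{(p)}\big].
\]

Suppose that equality holds. Since $0<\varrho_p(X)<\infty$, there is equality
throughout \eqref{eq:dom} for every $t$. Taking $t$ small gives
$\vol\{F_{K,K}\leq1\}=\vol(\mathcal B_p)$, so $K=T\B$ for some $T$.
Conjugation preserves Lebesgue measure, so the density $\tilde f$ of $T^{-1}XT$
is equimeasurable with $f$. By \eqref{eq:ellipsoid}, it satisfies
$\int_{t\mathcal B_p}\tilde f=\Phi(\vol(t\mathcal B_p))$ for all $t$. Given
$a>0$, choose $t$ with $\vol(t\mathcal B_p)=\vol\{\tilde f>a\}$. Up to null sets,
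$\{\tilde f>a\}$ is the only set of this volume on which the integral of
$\tilde f$ is maximal. It therefore equals $t\mathcal B_p$, and
$\tilde f=f^\star$ almost everywhere. The converse follows from the conjugation
invariance of $\varrho_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:iso}]
The matrix $X$ is $0$-admissible, because $\log|\det A|$ is locally integrable.
The matrix $X^\star$ is uniform on $t\mathcal B_0$, where
$t^{n^2}\vol(\mathcal B_0)=\vol(S)$, and $\E\log\|X^\star\|_{(0)}=\log t-n^{-2}$.
Apply Theorem~\ref{t:Mn}. The statement for $n=2$ is \eqref{eq:n2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Gn}]
(i) Here $\beta\leq n^2$. Take $p=0$ and the body $K$ of Lemma~\ref{l:eigen}.
Gibbs' inequality with $w=F_{K,K}^{-\beta}$ and Proposition~\ref{p:key} give
\[
h(X)\leq\beta\gamma(X)+\log I_\beta(F_{K,K})
\leq\beta\gamma(X)+\log I_\beta(\|\cdot\|_{(0)}).
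\]
By \eqref{eq:model}, this means $\gamma(X)\geq\gamma(Z_\beta)$. If equality
holds, then $K$ is an ellipsoid and the density of $X$ is proportional to
$F_{K,K}^{-\beta}$. By \eqref{eq:ellipsoid}, $X$ is conjugate to $Z_\beta$. The
converse is clear.

(ii) We first derive an entropy power inequality from Theorem~\ref{k:young}, by
Lieb's limiting argument \cite{Li}. Let $U,V\in G_n$ be independent and satisfy
the hypotheses of the theorem. Then $UV$ satisfies them too, since
$h(UV)\geq h(U)$ by concavity of the entropy. Apply Theorem~\ref{k:young} to the
densities of $U$, $V$ and $UV$, with
\[
c_1=1-\varepsilon t,\qquad c_2=1-\varepsilon(1-t),\qquad c_3=\varepsilon,
\]
where $0<t,\varepsilon<1$. By Jensen's inequality for the law of $(U,V)$, the
logarithm of the left side is at least $\varepsilon(th(U)+(1-t)h(V)-h(UV))$. The
logarithm of the right side is
$\frac{d\varepsilon}2(t\log t+(1-t)\log(1-t))+O(\varepsilon^2)$. Letting
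$\varepsilon\to0$ and optimizing over $t$ gives
\[
e^{2h(UV)/d}\geq e^{2h(U)/d}+e^{2h(V)/d}.
\]
In particular, $h(X_1\cdots X_k)\geq h(X)+\frac d2\log k$.

Now $\beta>n^2$. By \eqref{eq:laplace}, there is $k\leq C_n\beta$ with
$h(X_1\cdots X_k)\geq h(Z_{n^2})$. Part (i), applied to this product, and the
monotonicity of the functions in \eqref{eq:model} give
$k\gamma(X)\geq\gamma(Z_{n^2})>0$. Finally, $\gamma(Z_\beta)\leq C_n'/\beta$ by
\eqref{eq:laplace}.
\end{proof}

We now prepare the proof of Theorem~\ref{t:SL2}. Let $\mathcal D$ be the
Dirichlet space of holomorphic functions $u=\sum_{m\geq0}u_mz^m$ on the unit disc
$\mathbb D$ with $[u]^2=[u,u]<\infty$, where
\[
[u,v]=\sum_{m\geq1}mu_m\overline{v_m}=\frac1\pi\int_{\mathbb D}u'\,\overline{v'}.
\]
This form is invariant under M\"obius maps of $\mathbb D$. For $a\in\mathbb D$,
the function $k_a(z)=-\log(1-\bar az)$ satisfies $[u,k_a]=u(a)-u(0)$.

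The group acts on $\mathbb D$ by $g(z)=(\xi z+\eta)/j(g,z)$, where
$j(g,z)=\bar\eta z+\bar\xi$. On $\widetilde G\times\mathbb D$, the cocycle $j$
has a continuous logarithm that vanishes at the identity. Hence
\begin{equation}\label{eq:action}
u\cdot g=u\circ g-\log j(g,\cdot)=u\circ g+k_a-\log\bar\xi,
\qquad a=g^{-1}(0)=-\eta/\xi,
\end{equation}
defines a continuous right action of $\widetilde G$ on $\mathcal D$. It induces
an action of $SL_2(\R)$ by affine isometries on the Hilbert space
$H=\mathcal D/\C$, and
\begin{equation}\label{eq:orbit}
[0\cdot g]^2=k_a(a)=\log|\xi|^2=2\ell(g).
\end{equation}

\begin{proposition}\label{p:gauss}
For all $b>1$ and $u,v\in H$,
\[
\int_{SL_2(\R)}e^{-b[u\cdot g-v]^2}dg\leq\frac1{b-1}.
\]
Equality holds if and only if $u$ and $v$ lie in the orbit of $0$.
\end{proposition}

\begin{proof}
Choose representatives in $\mathcal D$, and put
$\Lambda(u,v)=u(0)+\overline{v(0)}+[u,v]$. With $a$ as in \eqref{eq:action}, we
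have $g(a)=0$, and so
\[
[u\cdot g,v\cdot g]=[u,v]+u(0)-u(g(0))+\overline{v(0)-v(g(0))}+\log|\xi|^2.
\]
Also $(u\cdot g)(0)=u(g(0))-\log\bar\xi$. Adding up, we find
\begin{equation}\label{eq:invariant}
\Lambda(u\cdot g,v\cdot g)=\Lambda(u,v)\qquad(g\in\widetilde G).
\end{equation}

Let $\mathcal F$ be the symmetric Fock space over $\{u\in\mathcal D:u(0)=0\}$.
The vectors
\[
e(u)=e^{bu(0)}\bigoplus_{r\geq0}\frac{b^{r/2}}{\sqrt{r!}}\,(u-u(0))^{\otimes r}
\]
span a dense subspace, and $\langle e(u),e(v)\rangle=e^{b\Lambda(u,v)}$. By
\eqref{eq:invariant}, the formula $\Pi(g)e(u)=e(u\cdot g^{-1})$ defines a
strongly continuous unitary representation of $\widetilde G$ on $\mathcal F$. For
the unit vectors $x=e(u)/\|e(u)\|$ and $y=e(v)/\|e(v)\|$, we have
\begin{equation}\label{eq:coefficient}
|\langle\Pi(g^{-1})x,y\rangle|^2=e^{-b[u\cdot g-v]^2}.
\end{equation}

Since $(u\cdot r_t)(z)=u(e^{2it}z)+it$, the symmetric tensor product of
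$z^{m_1},\dots,z^{m_r}$ has weight $b+2(m_1+\dots+m_r)$. Here all $m_i\geq1$. So
the weight spaces are finite-dimensional, and the space of weight $b$ is spanned
by $e(0)$. By Theorem~\ref{k:schur}, $\Pi$ is a sum of copies of $\pi_c$ with
$c\in\{b,b+2,\dots\}$. The representation $\pi_b$ occurs exactly once, on the
closed span $\mathcal F'$ of the orbit of $e(0)$. By \eqref{eq:action},
$\mathcal F'$ is the closed span of the vectors $e(k_a)$, $a\in\mathbb D$.

Let $x_{c,i}$ and $y_{c,i}$ be the components of $x$ and $y$ in the $i$th copy of
$\pi_c$, and let $x_c$ and $y_c$ be their sums over $i$. The orthogonality
relations, the triangle inequality in $L^2$ and the Cauchy--Schwarz inequality
give
\begin{align*}
\int|\langle\Pi(g)x,y\rangle|^2dg
&\leq\sum_c\frac1{c-1}\Big(\sum_i\|x_{c,i}\|\|y_{c,i}\|\Big)^2\\
&\leq\sum_c\frac{\|x_c\|^2\|y_c\|^2}{c-1}\leq\frac1{b-1}.
\end{align*}
Haar measure is invariant under inversion, so the inequality follows from
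\eqref{eq:coefficient}.

Equality requires $x,y\in\mathcal F'$. We may assume that $u(0)=0$. The
coordinates of $e(u)$ along $z^{\otimes m}$ and along $z^m$ are fixed nonzero
multiples of $u_1^m$ and $u_m$. So $u_1^m-mu_m$ is the value at $e(u)$ of a
continuous linear functional on $\mathcal F$. This functional vanishes at every
$e(k_a)$, hence on $\mathcal F'$. Thus $u_m=u_1^m/m$ for all $m\geq1$, and
$[u]<\infty$ forces $|u_1|<1$. This means that $u=k_a$ with $\bar a=u_1$, which
lies in the orbit of $0$ in $H$. The same argument applies to $v$. The converse
follows from \eqref{eq:orbit}, \eqref{eq:degree} and the invariance of Haar
measure.
\end{proof}

\begin{lemma}\label{l:step}
Let $X$ be as in Theorem~\ref{t:SL2}, let $u,v\in H$, and put
$\delta=\E[u\cdot X-v]^2$. Then $\delta e^\delta\geq e^{h(X)-1}$. If equality
holds, then $u$ and $v$ lie in the orbit of $0$, and $X$ has density
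$(b-1)e^{-b[u\cdot g-v]^2}$ with $b=1+1/\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:orbit}, $\delta$ is finite. Gibbs' inequality and
Proposition~\ref{p:gauss} give $h(X)\leq b\delta-\log(b-1)$ for every $b>1$.
Letting $b\to\infty$ shows that $\delta>0$. The choice $b=1+1/\delta$ gives
$h(X)\leq1+\delta+\log\delta$. Equality here requires equality in both of the
inequalities used.
\end{proof}

We also need a variance identity. Let $X_1,\dots,X_k\in SL_2(\R)$ be independent,
with $\E\log\|X_j\|<\infty$. Fix $u\in H$, and put $U_j=u\cdot X_1\cdots X_j$ and
$m_j=\E U_j$, with $U_0=u$. The $U_j$ are square integrable by \eqref{eq:orbit}.
As the action is affine,
\[
U_j-m_j=(U_{j-1}-m_{j-1})\circ X_j+(m_{j-1}\cdot X_j-m_j).
\]
Given $X_j$, the first term has mean zero and the second is constant. Composition
with $X_j$ is an isometry of $H$. Therefore
\begin{equation}\label{eq:variance}
\E[U_k-m_k]^2=\sum_{j=1}^k\E[m_{j-1}\cdot X_j-m_j]^2.
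\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:SL2}]
Consider the contraction $Pu=\E(u\circ X)$ of $H$. We claim that it is compact.
By Fej\'er's theorem, the density of $X$ is an $L^1$-limit of functions with
finitely many Fourier modes under translation by the rotation subgroup. Each
character of that subgroup occurs at most once in $H$, so the corresponding
operators have finite rank. They converge to $P$ in norm, which proves the claim.

If $Pu=u$, then $u\circ X=u$ almost surely, by strict convexity of the norm. The
stabilizer of $u$ under composition then has positive Haar measure. It is
therefore open, and equals $SL_2(\R)$. Invariance under rotations gives $u=0$ in
$H$. By the Fredholm alternative, $I-P$ is invertible. So there is $u\in H$ with
\[
u=Pu+\E(0\cdot X)=\E(u\cdot X).
\]
For this $u$ and independent copies of $X$, we have $m_j=u$ for all $j$. Then
\eqref{eq:variance} becomes $\E[u\cdot X_1\cdots X_k-u]^2=k\,\E[u\cdot X-u]^2$.
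Moreover, $\big|[u\cdot g-u]-[0\cdot g]\big|\leq2[u]$ for every $g$. Dividing by
$k$, letting $k\to\infty$ and using \eqref{eq:orbit}, we obtain
\[
2\gamma(X)=\E[u\cdot X-u]^2.
\]
Inequality \eqref{eq:main} now follows from Lemma~\ref{l:step}.

If equality holds, then $u=0\cdot T$ for some $T\in SL_2(\R)$, and so
$[u\cdot g-u]^2=2\ell(TgT^{-1})$. Hence $TXT^{-1}$ has density
$(b-1)e^{-2b\ell}$, which is \eqref{eq:extremal}. Conversely, under this density
the variable $2\ell$ is exponential with mean $1/(b-1)$. So $2\gamma=1/(b-1)$ by
\eqref{eq:isotropic}, and
\[
h=\frac b{b-1}-\log(b-1)=1+2\gamma+\log(2\gamma).\qedhere
\]
\end{proof}

\section{Further related inequalities}\label{sec:further}

Rearrangement preserves every R\'enyi entropy. Theorem~\ref{t:Mn} therefore gives
a counterpart of Theorem~\ref{k:La} for infinite products, with extremizers of
the same kind.

\begin{corollary}
Let $p>0$ and $\frac{n^2}{n^2+p}<\lambda<\infty$, and let $Z$ be the generalized
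Gaussian attached to $\|\cdot\|_{(p)}$. If $X\in M_n$ is $p$-admissible, then
\[
\varrho_p(X)\geq\frac{\M_p[\|Z\|_{(p)}]}{N_\lambda(Z)}\,N_\lambda(X),
\]
with equality if and only if $X$ is conjugate to $tZ$ for some $t>0$.
\end{corollary}

\begin{proof}
The Carlson--Levin inequality \cite[Lemma 3.3]{La} states that, in this range of
$\lambda$, the ratio $\M_p[|V|]/N_\lambda(V)$ for $V\in\R^{n^2}$ is minimized
exactly by the dilates of the Euclidean generalized Gaussian. In the density of
$X^\star$, replace $\|\cdot\|_{(p)}$ by the multiple of the Euclidean norm whose
unit ball has volume $\vol(\mathcal B_p)$. This changes neither the entropy power
nor the law of the gauge. Hence
\[
\M_p\big[\|X^\star\|_{(p)}\big]\geq
\frac{\M_p[\|Z\|_{(p)}]}{N_\lambda(Z)}\,N_\lambda(X^\star),
\]
with equality exactly when $X^\star$ has the law of some $tZ$. Since
$N_\lambda(X^\star)=N_\lambda(X)$, the claim follows from Theorem~\ref{t:Mn}.
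\end{proof}

Both methods also apply to finitely many factors with different laws, and no
constant is lost as the number of factors grows. Let $W$ be the inverse of
$x\mapsto xe^x$ on $[0,\infty)$.

\begin{theorem}
Let $X_1,\dots,X_k$ be independent random matrices.
\begin{enumerate}
\item[(i)] If $0\leq p<\infty$ and each $X_j\in M_n$ is $p$-admissible, then
\[
\M_p\big[\|X_1\cdots X_k\|_{(p)}\big]\geq
\prod_{j=1}^k\M_p\big[\|X_j^\star\|_{(p)}\big].
\]
Equality holds when each $X_j$ has the law of $X_j^\star$.
\item[(ii)] If each $X_j\in SL_2(\R)$ satisfies the hypotheses of
Theorem~\ref{t:SL2}, then
\[
\E\log\|X_1\cdots X_k\|_{(0)}\geq\frac12\sum_{j=1}^kW\big(e^{h(X_j)-1}\big).
\]
Equality holds when each $X_j$ has a density of the form \eqref{eq:extremal}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $\phi_j(x)=\M_p[|X_1\cdots X_jx|]$ is the gauge of a star body.
Write $\phi_j=t_j\|\cdot\|_{K_j}$ with $K_j$ normalized, where $t_0=1$ and
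$K_0=\B$. By independence, $\phi_j(x)=\M_p[\phi_{j-1}(X_jx)]$. Substituting
$x=Y_{K_j}$ and using \eqref{eq:dom}, we get
\[
\frac{t_j}{t_{j-1}}=\M_p\big[F_{K_j,K_{j-1}}(X_j)\big]
\geq\M_p\big[\|X_j^\star\|_{(p)}\big].
\]
Multiply these inequalities, and note that
\[
t_k=\Big(\int\phi_k^{-n}d\sigma\Big)^{-1/n}\leq\M_p[\phi_k(\Theta)]
=\M_p\big[\|X_1\cdots X_k\|_{(p)}\big].
\]

(ii) Use \eqref{eq:variance} with $u=0$. By \eqref{eq:orbit} and
Lemma~\ref{l:step},
\[
2\E\ell(X_1\cdots X_k)=\E[U_k]^2\geq\E[U_k-m_k]^2
\geq\sum_{j=1}^kW\big(e^{h(X_j)-1}\big).
\]

In both parts, the stated cases of equality follow from the computation that
gave \eqref{eq:isotropic}.
\end{proof}

\end{document}
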